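# The Exact Worst-Case Cost of Pairwise Likelihood Relative to Separate Analyses in Multivariate Longitudinal Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A common reason for modeling several longitudinal responses jointly is to borrow strength across them. With maximum likelihood this cannot increase an asymptotic variance, but with pairwise likelihood it can. We determine by how much, for the Approximate Pairwise Likelihood Estimation and Shrinkage (APLES) estimator of Hui, Müller and Welsh, tuned at their oracle rate. In a correctly specified regular model with $K$ responses, the asymptotic variance for any linear combination of one response's parameters is at most $\{1+(K/2)^{1/2}\}^2/4$ times that from analyzing the response alone. This factor grows like $K/8$ and is the best possible, already for Gaussian responses with a random intercept and slope. We obtain the exact factor for margins of any order $d\ge2$ and any fixed weights that connect the responses, and show that equal weights are minimax among these. Large losses cannot be widespread, however. Averaged over all standardized response-specific parameters, the variance ratio of APLES can exceed one but is below 1.46 for every $K$. For Gaussian fixed effects, we also bound each ratio independently of $K$ in two settings: canonical correlations bounded away from one, and balanced random intercept models with purely between- or within-individual covariates.

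**Keywords:** composite likelihood, Godambe information, mixed models, oracle property, pairwise fitting, relative efficiency

## 1 Introduction

Longitudinal studies often record many responses on each individual, such as the items of a mental health questionnaire. The analyst can fit a Generalized Linear Mixed Model (GLMM) to each response separately, or link these models through correlated random effects. One attraction of the joint model is precision. When it is correct and fitted by maximum likelihood, no parameter has a larger asymptotic variance than in the separate analysis.

Because the joint likelihood involves high-dimensional integrals, it is often replaced by bivariate likelihoods (Varin et al., 2011). Fieuws and Verbeke (2006) fit every pair of responses and average the estimates. Hui et al. (2017) instead add up quadratic approximations to the bivariate log-likelihoods. Maximizing this sum gives a Hessian-weighted mean of the bivariate estimates, and penalizing it gives their APLES estimator. In their simulations APLES outperformed separate analyses, which they suggested was due to borrowing strength. This raises the question of what remains of the guarantee enjoyed by maximum likelihood: how much worse off can a response be for having been analyzed jointly with the others?

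It is known from examples that composite likelihoods can behave unexpectedly. The closest work to ours is Xu et al. (2016), who give a one-parameter multinomial model in which the pairwise likelihood is less efficient than the independence likelihood. They also show that knowing a nuisance parameter can be harmful (see also Henmi and Eguchi, 2004). Efficiency calculations for particular models, and methods for choosing weights, are given by Cox and Reid (2004), Zhao and Joe (2005), Joe and Lee (2009), Lindsay et al. (2011) and Vasdekis et al. (2014). For multivariate linear mixed models, Jensen and Ritz (2018) found by simulation that pairwise fitting can lose more efficiency than an approach based on marginal models. Classical bounds for misweighted least squares (e.g., Bloomfield and Watson, 1975) use the optimal estimator as the benchmark and depend on a condition number. We are not aware of a sharp model-free comparison with separate analyses.

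In this article, we provide such a comparison. The Hessian-weighted mean is known in signal processing as covariance intersection (Julier and Uhlmann, 1997), and the standard inequality for that method bounds the variance ratio by $K/2$. This leaves open whether the ratio can grow with $K$ at all. In a multivariate GLMM each response has its own coefficients, so a pair that omits a response carries no direct information about it. We show that such pairs can nevertheless dominate the estimation error.

Our contributions, all asymptotic and under standard regularity conditions, are as follows: 1) We find the exact worst-case variance ratio for the parameters of one response, for APLES and for every fixed connected weighting of margins of a given order $d\ge2$, 2) We show that the average ratio for APLES is at most $(3+2\sqrt2)/4$, whatever the number of responses, 3) We identify two classes of Gaussian models in which the ratio for every fixed effect is bounded independently of $K$, 4) We deduce that neither the weighted nor the unweighted mean dominates the other, a comparison left open by Hui et al. (2017), and that a simple refit never loses for the parameters of a chosen response.

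## 2 Multivariate GLMMs

Let $y_{ijk}$ be response $k=1,\ldots,K$ of individual $i=1,\ldots,n$ on occasion $j=1,\ldots,n_i$. Given random effects $(\boldsymbol b_{i1}^T,\ldots,\boldsymbol b_{iK}^T)^T\sim\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$, the responses are independent with linear predictors $\boldsymbol x_{ij}^T\boldsymbol\beta_k+\boldsymbol z_{ij}^T\boldsymbol b_{ik}$ and dispersion parameters or cutoffs $\phi_k$. The matrix $\boldsymbol\Sigma$ is unstructured, with blocks $\boldsymbol\Sigma_{ks}$. Individuals are independent and identically distributed, and the law of the covariates and of $n_i$ is free of the parameters.

The *candidate model* contains all the fixed effects, while the *true model* omits the penalized coefficients that are zero. Let $\boldsymbol\psi_k$ collect the parameters of the true model that belong to response $k$, namely its retained fixed effects, $\phi_k$ and $\text{vech}(\boldsymbol\Sigma_{kk})$. The parameter $\boldsymbol\Psi$ of the true model consists of $\boldsymbol\psi_1,\ldots,\boldsymbol\psi_K$ and the cross-covariances $\boldsymbol\Sigma_{ks}$, $k<s$. Its true value is $\boldsymbol\Psi^0$.

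The marginal model for a set $e$ of responses involves a subvector $\boldsymbol\Psi_e$. Let $\boldsymbol S_e$ be its score for one individual at the true value, and let $\boldsymbol H_e=\text{Var}(\boldsymbol S_e)$. We write $\boldsymbol S_k$ and $\boldsymbol H_k$ when $e=\{k\}$. Vectors and matrices are padded with zeros where needed, and $\boldsymbol H_e^{-1}$ is the inverse on the coordinates of $\boldsymbol\Psi_e$. A star marks the corresponding quantity in the candidate model.

## 3 Comparing APLES with Separate Analyses

Fix an order $2\le d\le K$, and give the sets $e$ of size $d$ fixed weights $w_e\ge0$ that sum to one. Sums over $e$ run over the sets with positive weight, and cross-covariances occurring in none of these sets are dropped. Let $\pi_k=\sum_{e\ni k}w_e$ be the share of the weight that involves response $k$, and assume every $\pi_k$ is positive. We call the weights *connected* if any two responses are joined by a chain of overlapping sets of positive weight.

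Let $\tilde{\boldsymbol\Psi}^*_e$ maximize the marginal log-likelihood of the set $e$, and let $\tilde{\boldsymbol H}^*_e$ be the negative Hessian there. Define

$$\ell_w(\boldsymbol\Psi^*)=-\frac12\sum_e w_e(\boldsymbol\Psi^*_e-\tilde{\boldsymbol\Psi}^*_e)^T\tilde{\boldsymbol H}^*_e(\boldsymbol\Psi^*_e-\tilde{\boldsymbol\Psi}^*_e),$$

and let $\hat{\boldsymbol\Psi}_w$ maximize $\ell_w$ over the true model.

For $d=2$ and equal weights, $\ell_w$ is proportional to the approximate pairwise likelihood of Hui et al. (2017). Its unrestricted maximizer is their weighted mean, whose coefficients we denote by $\tilde\beta_{kl}$. Up to a rescaling of $\lambda$, the APLES estimator maximizes

$$\ell_w(\boldsymbol\Psi^*)-n\lambda\sum_l\left\{\sum_k\frac{|\beta_{kl}|}{\tilde\beta_{kl}^2}+\frac{(\sum_k\beta_{kl}^2)^{1/2}}{\sum_k\tilde\beta_{kl}^2}\right\},\tag{1}$$

where $l$ runs over the penalized covariates.

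Put $\boldsymbol H=\sum_ew_e\boldsymbol H_e$ and $\boldsymbol J=\text{Var}(\sum_ew_e\boldsymbol S_e)$. We study the following quantity.

**Definition 1.** *For a non-zero vector $\boldsymbol a$ supported on the coordinates of $\boldsymbol\psi_r$, the variance ratio is*

$$R_w(\boldsymbol a)=\frac{\boldsymbol a^T\boldsymbol H^{-1}\boldsymbol J\boldsymbol H^{-1}\boldsymbol a}{\boldsymbol a^T\boldsymbol H_r^{-1}\boldsymbol a}.$$

*We write $R(\boldsymbol a)$ when $d=2$ and the weights are equal.*

The denominator is the asymptotic variance from fitting response $r$ alone with its true covariates. Fitting all candidate covariates can only increase it, so our upper bounds also hold against a separate analysis without selection.

## 4 Theoretical Properties

In this section, we give the exact worst-case ratio, then bound the average ratio, and finally consider two Gaussian settings. The model is held fixed as $n\to\infty$. The first two conditions below are imposed on the marginal models of orders $1$ and $d$, in both the true and the candidate model.

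(C1) The true parameter is an interior point. Each $\boldsymbol S_e$ has mean zero, and $\boldsymbol H_e$ is finite and positive definite on the coordinates of $\boldsymbol\Psi_e$. For $k\in e$, the conditional expectation of $\boldsymbol S_e$ given the covariates and response $k$ is $\boldsymbol S_k$.

(C2) The marginal fits satisfy $n^{1/2}(\tilde{\boldsymbol\Psi}_e-\boldsymbol\Psi_e^0)=\boldsymbol H_e^{-1}n^{-1/2}\sum_i\boldsymbol S_{ie}+o_p(1)$ and $n^{-1}\tilde{\boldsymbol H}_e\to\boldsymbol H_e$ in probability, where $\boldsymbol S_{ie}$ is the score of individual $i$.

(C3) $n^{1/2}\lambda\to0$ and $n\lambda\to\infty$.

Conditions (C1) and (C2) are standard for a correctly specified model. The last part of (C1) holds whenever differentiation can be passed under the integral defining the margin. Condition (C3) is the tuning rate of Hui et al. (2017). We first identify the numerator in Definition 1.

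**Lemma 1.** *Under (C1)–(C2), $n^{1/2}(\hat{\boldsymbol\Psi}_w-\boldsymbol\Psi^0)\xrightarrow{d}\mathcal N(\boldsymbol 0,\boldsymbol H^{-1}\boldsymbol J\boldsymbol H^{-1})$. If (C3) also holds, APLES selects the true model with probability tending to one. Its retained coordinates then differ by $o_p(n^{-1/2})$ from $\hat{\boldsymbol\Psi}_w$ with $d=2$ and equal weights.*

All proofs are given in the Supplementary Material below. Lemma 1 is essentially the oracle property of Hui et al. (2017). We restate it because the Godambe matrix must be formed within the true model, and is not in general a submatrix of that of the candidate model (see Section 5). For a data-driven $\lambda$ that is only known to be selection consistent, our results apply to the unpenalized maximizer of $\ell_w$ over the selected model.

### 4.1 The Exact Worst Case

The next result removes $\boldsymbol J$ from the problem.

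**Lemma 2.** *Assume (C1). Let $\boldsymbol u$ be the positive multiple of $\boldsymbol H^{-1}\boldsymbol a$ with $\boldsymbol u^T\boldsymbol H_r\boldsymbol u=1$, and let $\sigma_e=(\boldsymbol u^T\boldsymbol H_e\boldsymbol u)^{1/2}$. Then $\sigma_e\ge1$ whenever $r\in e$, and*

$$R_w(\boldsymbol a)^{1/2}\le\frac{\sum_ew_e\sigma_e}{\sum_ew_e\sigma_e^2}.$$

This leads to our main result.

**Theorem 1.** *Let $2\le d\le K$, and fix the weights and a response $r$.*

*(a) Under (C1), every non-zero $\boldsymbol a$ supported on $\boldsymbol\psi_r$ satisfies*

$$R_w(\boldsymbol a)\le\tfrac14\left(1+\pi_r^{-1/2}\right)^2.$$

*(b) If the weights are connected, this bound is the supremum of $R_w(\boldsymbol a)$ over Gaussian models with three occasions, a random intercept and slope, and fixed effects for the intercept, time and a binary treatment. Here $\boldsymbol a$ picks out the treatment effect on response $r$, and all fixed effects may be taken to be non-zero.*

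*In particular, the supremum of $R(\boldsymbol a)$ for APLES is $\{1+(K/2)^{1/2}\}^2/4$.*

The bound is 1.67 for five responses, as in the mental health data of Hui et al. (2017). It is 4.66 for 22 responses, as in the hearing data of Fieuws and Verbeke (2006), and 9 for 50 responses.

In the models constructed for part (b), the differences between treatment effects are estimated almost exactly, so the $K$ estimates move together. Every set that omits response $r$ supplies a weak estimate of their common level, and these weak estimates share nearly the same error. The criterion weights them as if they were independent.

Since $\sum_k\pi_k=d$, some response has $\pi_r\le d/K$. The following is therefore immediate.

**Corollary 1.** *For any fixed connected weights of order $d$, the supremum of $R_w(\boldsymbol a)$ over responses, vectors $\boldsymbol a$ and models satisfying (C1) is at least $\{1+(K/d)^{1/2}\}^2/4$. Equality holds if and only if every $\pi_k$ equals $d/K$.*

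Thus linear growth in $K$ persists under any fixed connected reweighting, and for triples or any other fixed order. It can be avoided by using different weights for different responses. Define the *anchored refit* for response $r$ by giving weight $1/(K-1)$ to each pair containing $r$, and maximizing $\ell_w$ over the model selected by APLES. This reuses the bivariate fits and requires one linear solve.

**Corollary 2.** *Under (C1)–(C3), the anchored refit estimates $\boldsymbol\psi_r$ with asymptotic covariance at most $\boldsymbol H_r^{-1}$. The same holds for the unweighted mean of the $K-1$ bivariate estimates of $\boldsymbol\psi_r$ in the true model.*

Both guarantees are instances of the convexity underlying covariance intersection. Together with Theorem 1(b), the second shows that the variance of the weighted mean can exceed that of the unweighted mean by any factor below $\{1+(K/2)^{1/2}\}^2/4$. Section 5 gives a case where weighting helps.

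### 4.2 The Average Loss

We now return to $d=2$ and equal weights. Let $\boldsymbol V_k$ be the block of $\boldsymbol H^{-1}\boldsymbol J\boldsymbol H^{-1}$ for $\boldsymbol\psi_k$, let $q=\sum_k\dim(\boldsymbol\psi_k)$, and put

$$\bar R=q^{-1}\sum_{k=1}^K\text{tr}(\boldsymbol H_k\boldsymbol V_k).$$

Equivalently, choose for each response a basis of linear combinations whose separate estimates are asymptotically uncorrelated. Then $\bar R$ is the mean of the $q$ resulting variance ratios.

**Theorem 2.** *Under (C1), for every $K$,*

$$\bar R\le\frac{3+2\sqrt2}{4}<1.46.$$

*For Gaussian responses, the same bound holds when the average is taken over the fixed effects alone. There are Gaussian models with $K=3$ and $\bar R>1$.*

Hence, in any such bases, the proportion of combinations with ratio above $t$ is less than $1.46/t$. Losses of order $K$ are confined to a proportion $O(1/K)$.

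### 4.3 Gaussian Models with Bounded Loss

Our last result gives conditions under which no single fixed effect can suffer a loss that grows with $K$.

**Theorem 3.** *Assume (C1) and Gaussian responses with the identity link, and let $\boldsymbol a$ be supported on the fixed effects of one response.*

*(a) Suppose that, given the covariates, all canonical correlations between the measurement vectors of any two responses are at most $\rho<1$. Then $R(\boldsymbol a)\le[1+\{8(1-\rho)\}^{-1/2}]^2$.*

*(b) Suppose that each response has only a random intercept, the cluster sizes are equal, and each covariate is either constant within individuals or sums to zero within individuals. Then $R(\boldsymbol a)\le8$, for every $K$, every $\boldsymbol\Sigma$ and every pattern of zero coefficients.*

By part (a), a loss of order $K$ for a Gaussian fixed effect requires canonical correlations within $O(1/K)$ of one. By part (b), strong correlation is not sufficient. The models of Theorem 1(b) meet every condition of part (b) except that they have a random slope. Adding that one random effect changes the worst case from bounded to linear in $K$.

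## 5 Example: Three Responses

The following exact calculation shows that a loss can occur at moderate correlations, and can be caused by selection itself. Consider three Gaussian responses with random intercepts, equal cluster sizes, and a treatment $g_i=\pm1$ assigned with equal probabilities. The treatment effects satisfy $\theta_1,\theta_2\ne0$ and $\theta_3=0$. Let the errors $\xi_1,\xi_2,\xi_3$ of the individual means have covariance matrix $\boldsymbol C$, with unit variances, $C_{12}=C_{23}=2/3$ and $C_{13}=0$. The three bivariate precision matrices sum to

$$\boldsymbol W=\frac15\begin{pmatrix}14&-6&0\\-6&18&-6\\0&-6&14\end{pmatrix}.$$

With $A=\{1,2\}$, the influence function of APLES for $(\theta_1,\theta_2)$ is $g_i$ times

$$\boldsymbol W_{AA}^{-1}(\boldsymbol W\boldsymbol\xi)_A=(\xi_1-\xi_3/6,\ \xi_2-7\xi_3/18)^T.$$

Table 1 gives the corresponding results for the other estimators.

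*Table 1: Influence functions (divided by $g_i$) and asymptotic variances. The last four rows use the true model.*

| Estimator | $\theta_1$ | Variance | $\theta_2$ | Variance |
|---|---|---|---|---|
| Separate, or no selection | $\xi_1$ | 1 | $\xi_2$ | 1 |
| APLES | $\xi_1-\xi_3/6$ | 37/36 | $\xi_2-7\xi_3/18$ | 205/324 |
| Unweighted mean | $\xi_1$ | 1 | $\xi_2-\xi_3/3$ | 2/3 |
| Anchored refits | $\xi_1$ | 1 | $\xi_2-3\xi_3/7$ | 30/49 |
| Maximum likelihood | $\xi_1$ | 1 | $\xi_2-2\xi_3/3$ | 5/9 |

Correctly removing $\theta_3$ benefits the second response, for which APLES also beats the unweighted mean. For the first response, it adds a multiple of the uncorrelated error $\xi_3$. Note also that the Godambe matrix for $(\theta_1,\theta_2,\theta_3)$ in the candidate model is $\boldsymbol C^{-1}$. Inverting its $A\times A$ submatrix gives the variances in the last row, and not those of APLES.

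## 6 Discussion

We have shown that APLES retains a weakened form of the guarantee that joint modeling does no harm. One coefficient can lose a factor of about $K/8$, while the average ratio is bounded by a small constant. When a particular response is of primary interest, the anchored refit removes the risk at little computational cost.

Our results concern first-order asymptotics and linear combinations within one response. They do not cover contrasts between responses, and Corollary 1 does not cover weights estimated from the data. Sharpness in Theorem 1 is established for Gaussian responses, so a particular ordinal design may have a smaller worst case. Finally, we do not claim that the constants in Theorems 2 and 3 are optimal. The best constant in Theorem 2 exceeds one and is at most $(3+2\sqrt2)/4$, and its value remains open.

## Supplementary Material

For random variables, we write $\langle f,f'\rangle=\text E(ff')$ and $\|f\|^2=\text E(f^2)$. For vectors, $|\cdot|$ is the Euclidean norm. Throughout, $m=K-1$.

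### Proof of Lemma 1

Put $\boldsymbol\delta=n^{1/2}(\boldsymbol\Psi^*-\boldsymbol\Psi^{*0})$. By (C2), up to a constant,

$$\ell_w=\boldsymbol\delta^T\boldsymbol s_n-\tfrac12\boldsymbol\delta^T\boldsymbol M_n\boldsymbol\delta,\qquad \boldsymbol s_n=n^{-1/2}\sum_i\sum_ew_e\boldsymbol S^*_{ie}+o_p(1),$$

where $\boldsymbol M_n$ converges in probability to the positive definite matrix $\boldsymbol H^*$. Restricting to the coordinates of the true model and applying the central limit theorem gives the first claim. Maximizing without restriction shows that each $\tilde\beta_{kl}$ is $n^{1/2}$-consistent.

Let $P_n(\boldsymbol\delta)$ be the penalty in (1). In the coordinate of a non-zero coefficient, it is Lipschitz with constant at most $2n^{1/2}\lambda/\tilde\beta_{kl}^2=o_p(1)$. It does not increase when the coordinates of zero coefficients are set to zero. Hence $P_n(\boldsymbol\delta)-P_n(\boldsymbol 0)\ge-o_p(1)|\boldsymbol\delta|$, and the maximizer $\hat{\boldsymbol\delta}$ is $O_p(1)$. In particular, the non-zero coefficients are retained with probability tending to one.

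Suppose a zero coefficient has a non-zero estimate. The derivative of $P_n$ in that coordinate then has magnitude at least $n^{3/2}\lambda/(n\tilde\beta_{kl}^2)$, which diverges in probability. It must equal a coordinate of $\boldsymbol s_n-\boldsymbol M_n\hat{\boldsymbol\delta}=O_p(1)$, so this event has probability tending to zero. The stationarity equations for the remaining coordinates differ from the unpenalized ones by $o_p(1)$, which gives the last claim. ∎

### Proof of Lemma 2

Conditional expectation reduces variance, so (C1) gives

$$\boldsymbol H_e\succeq\boldsymbol H_k\qquad(k\in e).\tag{2}$$

Since $\boldsymbol a^T\boldsymbol H^{-1}\boldsymbol a>0$, the $\boldsymbol\psi_r$ block of $\boldsymbol H^{-1}\boldsymbol a$ is non-zero, so $\boldsymbol u$ is well defined. By (2), $\sigma_e\ge1$ for $e\ni r$.

The ratio is unchanged by rescaling $\boldsymbol a$, so take $\boldsymbol a=\boldsymbol H\boldsymbol u$. By the triangle inequality, the numerator is $\|\sum_ew_e\boldsymbol u^T\boldsymbol S_e\|^2\le(\sum_ew_e\sigma_e)^2$. By the Cauchy–Schwarz inequality, the denominator is at least $(\boldsymbol a^T\boldsymbol u)^2/\boldsymbol u^T\boldsymbol H_r\boldsymbol u=(\sum_ew_e\sigma_e^2)^2$. ∎

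### Proof of Theorem 1

*Part (a).* Write $\pi=\pi_r$ and $\gamma=(1+\pi^{-1/2})/2\ge1$, so that $4\gamma(\gamma-1)=(1-\pi)/\pi$. The function $\gamma\sigma^2-\sigma$ is at least $\gamma-1$ for $\sigma\ge1$, and at least $-1/(4\gamma)$ everywhere. Therefore

$$\sum_ew_e(\gamma\sigma_e^2-\sigma_e)\ge\pi(\gamma-1)-\frac{1-\pi}{4\gamma}=0,$$

and Lemma 2 gives $R_w(\boldsymbol a)\le\gamma^2$.

*Part (b), step 1: the model.* Relabel so that $r=1$. For $j=1,2,3$, let

$$y_{ijk}=\beta_{k1}+\beta_{k2}(j-2)+\theta_kg_i+b_{ik1}+b_{ik2}(j-2)+\varepsilon_{ijk}.$$

Here $g_i=\pm1$ with equal probabilities, independently of the random effects and errors, and $\text{Var}(\varepsilon_{ijk})=\phi_k$.

The three measurements are equivalent to their mean, the slope $(y_{i3k}-y_{i1k})/2$, and a quadratic contrast. The contrast is independent of everything else and involves only $\phi_k$. Let $\xi_k$ and $\zeta_k$ be the errors of the mean and the slope. Their joint covariance is $\boldsymbol\Sigma+\text{diag}(\phi_1/3,\phi_1/2,\ldots,\phi_K/3,\phi_K/2)$. Taking the $\phi_k$ small, we obtain any positive definite $2K\times2K$ matrix in this way with $\boldsymbol\Sigma$ positive definite. These Gaussian models satisfy (C1)–(C2).

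The scores for $\boldsymbol\theta$ are $g_i$ times functions of the errors, and the other scores are functions of the errors alone. Every $\boldsymbol H_e$ is thus block diagonal, and we need only consider the block for $\boldsymbol\theta$. The score of the set $e$ in direction $\boldsymbol u\in\mathbb R^K$ is $g_if_e(\boldsymbol u)$, where $f_e(\boldsymbol u)$ is the element of $\text{span}\{\xi_k,\zeta_k:k\in e\}$ satisfying

$$\langle f,\xi_k\rangle=u_k,\qquad\langle f,\zeta_k\rangle=0\qquad(k\in e).\tag{3}$$

Equivalently, $f_e(\boldsymbol u)$ is the solution of (3) of least norm.

Let $\boldsymbol u$ minimize $\boldsymbol u^T\boldsymbol H\boldsymbol u=\sum_ew_e\|f_e(\boldsymbol u)\|^2$ subject to $u_1=1$. Then $\boldsymbol H\boldsymbol u$ is $\boldsymbol u^T\boldsymbol H\boldsymbol u$ times the first unit vector, so the asymptotic variance of $\hat\theta_1$ is

$$\frac{\|\sum_ew_ef_e(\boldsymbol u)\|^2}{\{\sum_ew_e\|f_e(\boldsymbol u)\|^2\}^2}.\tag{4}$$

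*Step 2: the covariance.* Let $U,Z,B_0,\ldots,B_{d-2}$ and $\eta_k,\eta_k'$ $(k=1,\ldots,K)$ be independent standard normal variables. For $0<\tau<1$ and $h,\epsilon>0$, put $N=\tau Z-h(1-\tau)U$ and

$$\xi_1=U+\epsilon\eta_1,\qquad\zeta_1=Z+\epsilon\eta_1',$$

$$\xi_k=U+Z/h+\epsilon\eta_k,\qquad\zeta_k=k^{d-1}N+\sum_{l=0}^{d-2}k^lB_l+\epsilon\eta_k'\qquad(k\ge2).$$

The resulting covariance matrix is positive definite. The polynomial form of the slopes is borrowed from the secret sharing scheme of Shamir (1979).

We first solve (3) at $\epsilon=0$ and $\boldsymbol u=\boldsymbol 1$, within $\mathcal L=\text{span}(U,Z,B_0,\ldots,B_{d-2})$. For $f\in\mathcal L$, put $p_f(t)=\langle f,N\rangle t^{d-1}+\sum_l\langle f,B_l\rangle t^l$. The constraints for $k\in e\setminus\{1\}$ say that $p_f(k)=0$ and $\langle f,U+Z/h\rangle=1$.

If $1\notin e$, then $p_f$ has $d$ roots and vanishes identically. The unique solution is

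$$f_e^0=\tau U+h(1-\tau)Z.\tag{5}$$

If $1\in e$, then $\langle f,U\rangle=1$ and $\langle f,Z\rangle=0$. The constraint on $U+Z/h$ holds automatically, and $p_f(t)=-h(1-\tau)\prod_{k\in e\setminus\{1\}}(t-k)$. The solution is again unique, and satisfies

$$\|f_e^0-U\|=O(h).\tag{6}$$

At $\epsilon=0$ all the variables in (3) lie in $\mathcal L$, so any other solution is $f_e^0$ plus a term orthogonal to $\mathcal L$.

*Step 3: the limit $\epsilon\to0$.* Fix $h$ and $\tau$. Let $\boldsymbol u^\epsilon$ be the minimizer in step 1, and put $f_e^\epsilon=f_e(\boldsymbol u^\epsilon)$. Since $f_e^0$ is orthogonal to all the $\eta_k$ and $\eta_k'$, it solves (3) with $\boldsymbol u=\boldsymbol 1$ for every $\epsilon$. Hence

$$\sum_ew_e\|f_e^\epsilon\|^2\le\sum_ew_e\|f_e^0\|^2,\tag{7}$$

so the $f_e^\epsilon$ are bounded in a fixed finite-dimensional space.

For $k,s\ge2$, both $\xi_k-\xi_s$ and $\xi_k-\xi_1-\zeta_1/h$ have norm $O(\epsilon)$. By (3), it follows that $u_k^\epsilon-u_s^\epsilon=O(\epsilon)$ for any two responses in a common set of positive weight. Connectedness and $u_1^\epsilon=1$ give $\boldsymbol u^\epsilon\to\boldsymbol 1$. Every limit point of $(f_e^\epsilon)_e$ therefore solves (3) with $\epsilon=0$ and $\boldsymbol u=\boldsymbol 1$. By (7), it has no component orthogonal to $\mathcal L$. Thus $f_e^\epsilon\to f_e^0$.

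*Step 4: the limit $h\to0$.* The separate analysis has asymptotic variance $\text{Var}(\xi_1\mid\zeta_1)=1+\epsilon^2$. By (4)–(6),

$$\lim_{h\to0}\lim_{\epsilon\to0}R_w(\boldsymbol a)=\left\{\frac{\pi+(1-\pi)\tau}{\pi+(1-\pi)\tau^2}\right\}^2.$$

For $\tau=\pi^{1/2}/(1+\pi^{1/2})$, the numerator inside the braces is $\pi^{1/2}$ and the denominator is $2\pi/(1+\pi^{1/2})$. The limit is then $\gamma^2$. The statement for APLES is the case $\pi=2/K$. ∎

### Proof of Corollary 2

By Lemma 1, the refit equals $\hat{\boldsymbol\Psi}_w$ for the anchored weights with probability tending to one. These weights have $\pi_r=1$, so Theorem 1(a) gives the first claim. For $\boldsymbol a$ supported on $\boldsymbol\psi_k$ and $k\in e$, (2) gives

$$\boldsymbol a^T\boldsymbol H_e^{-1}\boldsymbol a=\sup_{\boldsymbol u}(2\boldsymbol a^T\boldsymbol u-\boldsymbol u^T\boldsymbol H_e\boldsymbol u)\le\boldsymbol a^T\boldsymbol H_k^{-1}\boldsymbol a.\tag{8}$$

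The second claim follows because the standard deviation of a mean is at most the mean of the standard deviations. ∎

### Proof of Theorem 2

*Upper bound.* The value of $\bar R$ is invariant under linear reparameterization of each $\boldsymbol\psi_k$, so assume $\boldsymbol H_k=\boldsymbol I$. For $e=\{k,s\}$, let $\boldsymbol\delta_e$ be the $(\boldsymbol\psi_k,\boldsymbol\psi_s)$ part of $\boldsymbol H_e^{-1}\boldsymbol S_e$, and let $\boldsymbol C_e=\text{Var}(\boldsymbol\delta_e)$. By (8), both diagonal blocks of $\boldsymbol C_e$ are at most $\boldsymbol I$. The eigenvalues of $\boldsymbol C_e$ therefore lie in $(0,2]$ and have mean at most one.

The influence function $\boldsymbol H^{-1}\sum_ew_e\boldsymbol S_e$ minimizes $\sum_e(\boldsymbol t_e-\boldsymbol H_e^{-1}\boldsymbol S_e)^T\boldsymbol H_e(\boldsymbol t_e-\boldsymbol H_e^{-1}\boldsymbol S_e)$ over $\boldsymbol t$. Each cross-covariance occurs in just one term. Minimizing over these first shows that the $(\boldsymbol\psi_1,\ldots,\boldsymbol\psi_K)$ part of the influence function is

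$$\boldsymbol\Delta=\boldsymbol F^{-1}\sum_e\boldsymbol C_e^{-1}\boldsymbol\delta_e,\qquad\boldsymbol F=\sum_e\boldsymbol C_e^{-1},$$

and $q\bar R=\text E|\boldsymbol\Delta|^2$.

Put $\boldsymbol v=\boldsymbol F^{-1}\boldsymbol\Delta$, so that $|\boldsymbol\Delta|^2=\sum_e\boldsymbol v_e^T\boldsymbol C_e^{-1}\boldsymbol\delta_e$. Fix $0<c<1$. Expanding $|\boldsymbol F\boldsymbol v-mc\boldsymbol v|^2\ge0$ and using $\sum_e|\boldsymbol v_e|^2=m|\boldsymbol v|^2$ gives

$$|\boldsymbol\Delta|^2\ge\sum_e\boldsymbol v_e^T\boldsymbol\Gamma_e\boldsymbol v_e,\qquad\boldsymbol\Gamma_e=mc(2\boldsymbol C_e^{-1}-c\boldsymbol I)\succ\boldsymbol 0.$$

Subtracting this inequality from twice the preceding identity, and completing the square, we obtain

$$|\boldsymbol\Delta|^2\le\sum_e\left(2\boldsymbol v_e^T\boldsymbol C_e^{-1}\boldsymbol\delta_e-\boldsymbol v_e^T\boldsymbol\Gamma_e\boldsymbol v_e\right)\le\sum_e\boldsymbol\delta_e^T\boldsymbol C_e^{-1}\boldsymbol\Gamma_e^{-1}\boldsymbol C_e^{-1}\boldsymbol\delta_e.$$

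The term for $e$ has expectation $\text{tr}(\boldsymbol\Gamma_e^{-1}\boldsymbol C_e^{-1})=m^{-1}\sum_\mu\chi(\mu)$, where $\mu$ runs over the eigenvalues of $\boldsymbol C_e$ and $\chi(\mu)=1/\{c(2-c\mu)\}$. The function $\chi$ is convex and increasing on $[0,2]$. Bounding it by its chord shows that its mean over these eigenvalues is at most $\{\chi(0)+\chi(2)\}/2$. The dimensions of the $\boldsymbol C_e$ sum to $mq$, so

$$\bar R\le\frac{\chi(0)+\chi(2)}2=\frac{2-c}{4c(1-c)}.$$

Taking $c=2-\sqrt2$ gives $(3+2\sqrt2)/4$. For Gaussian responses, each $\boldsymbol H_e$ is block diagonal between the fixed effects and the covariance parameters, so the same proof applies to the fixed effects block.

*An example with $\bar R>1$.* Use the model of step 1 above with $K=3$, where $\theta_3=0$ is omitted from the true model. Every parameter other than $\theta_1$ and $\theta_2$ has the same influence function in all fits containing it, because the intercepts and covariance matrix of the means and slopes are unrestricted. These parameters contribute ratios equal to one.

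Let $U,Z,B,B',\zeta_2,\xi_3$ be independent standard normal variables. For $0<\rho<1$ and $h,\tau>0$, put

$$\xi_1=U,\quad\xi_2=\rho U+(1-\rho^2)^{1/2}Z,\quad\zeta_1=B+h(Z-\tau U),\quad\zeta_3=B+h^2B'.$$

Write $\boldsymbol\xi=(\xi_1,\xi_2)^T$ and $\boldsymbol C=\text{Var}(\boldsymbol\xi)$. As $h\to0$, both separate variances tend to one, and $\text{span}(\zeta_1,\zeta_3)$ tends to $\text{span}(B,Z-\tau U)$. By (3), the scores for $(\theta_1,\theta_2)$ from the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, divided by $g_i$, tend to $\boldsymbol C^{-1}\boldsymbol\xi$, $(U+\tau Z,0)^T$ and $(0,\xi_2)^T$ respectively.

The limiting influence function, divided by $g_i$, is therefore $\boldsymbol\xi+\tau(\boldsymbol C^{-1}+\boldsymbol I)^{-1}(Z,0)^T+O(\tau^2)$. Its two variances sum to

$$2+\frac{2\tau\rho(1-\rho^2)^{1/2}}{4-\rho^2}+O(\tau^2).$$

This exceeds 2 for small $\tau$, and then $\bar R>1$ for small $h$. ∎

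### Proof of Theorem 3

The case $K=2$ follows from Theorem 1(a), so let $K\ge3$. By block diagonality, we may work with the fixed effects alone. Take $\boldsymbol u$ and $\sigma_e$ from Lemma 2, and put $Q=\sum_e\sigma_e^2$, so that $R(\boldsymbol a)^{1/2}\le\sum_e\sigma_e/Q$. Let $\boldsymbol u_k$ be the block of $\boldsymbol u$ for response $k$, and let $\alpha_k=(\boldsymbol u^T\boldsymbol H_k\boldsymbol u)^{1/2}$, so that $\alpha_r=1$. Since $\sum_e\boldsymbol H_e\boldsymbol u$ is supported on response $r$,

$$\sum_e\boldsymbol u_k^T\boldsymbol H_e\boldsymbol u=Q\,1_{k=r}.\tag{9}$$

*Part (a).* Given the covariates, transform each response vector to have identity covariance. Let $\boldsymbol\mu_k$ be the change in its mean in direction $\boldsymbol u$, so that $\alpha_k^2=\text E|\boldsymbol\mu_k|^2$. Let $\boldsymbol P_k$ be the cross-covariance of the transformed responses $k$ and $r$, whose operator norm is at most $\rho$. Conditioning on response $r$ gives $\sigma_{\{r,k\}}^2=1+c_k^2$, where

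$$c_k^2=\text E\{(\boldsymbol\mu_k-\boldsymbol P_k\boldsymbol\mu_r)^T(\boldsymbol I-\boldsymbol P_k\boldsymbol P_k^T)^{-1}(\boldsymbol\mu_k-\boldsymbol P_k\boldsymbol\mu_r)\}.$$

Put $T=\sum_{e\not\ni r}\sigma_e^2$ and $D=\sum_{k\ne r}c_k^2$. Summing (9) over $k\ne r$ gives

$$T=-\sum_{k\ne r}\text E\{\boldsymbol\mu_k^T(\boldsymbol I-\boldsymbol P_k\boldsymbol P_k^T)^{-1}(\boldsymbol\mu_k-\boldsymbol P_k\boldsymbol\mu_r)\}\le\left\{\frac{D\sum_{k\ne r}\alpha_k^2}{1-\rho^2}\right\}^{1/2}.$$

Each transformed pair has covariance at most $(1+\rho)\boldsymbol I$, so $T\ge(K-2)\sum_{k\ne r}\alpha_k^2/(1+\rho)$. Combining the two inequalities gives $T\le D/\{(K-2)(1-\rho)\}$.

There are $m(K-2)/2$ pairs omitting $r$, and $Q\ge m+D\ge2(mD)^{1/2}$. Hence

$$\Big(\sum_{e\not\ni r}\sigma_e\Big)^2\le\frac{mD}{2(1-\rho)}\le\frac{Q^2}{8(1-\rho)}.$$

Finally, $\sum_{e\ni r}\sigma_e\le Q$, because each of these $\sigma_e$ is at least one. This proves (a).

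*Part (b), step 1: reduction.* The coefficients of the centered covariates enter only the deviations from the individual means. Given the covariates, these deviations are independent across responses and independent of the means. These coefficients therefore have the same influence functions in the pairwise and separate analyses, uncorrelated with those of the other coefficients. It suffices to treat the covariates that are constant within individuals.

The individual means have a common covariance matrix, with correlations $\rho_{ks}$. Let $\mu_k$ be the change in the expected standardized mean of response $k$ in direction $\boldsymbol u$, so that $\alpha_k=\|\mu_k\|$. For $e=\{k,s\}$, put

$$\omega_e=(1-\rho_{ks}^2)^{-1},\qquad\kappa_e=\frac{\rho_{ks}\langle\mu_k,\mu_s\rangle}{\alpha_k\alpha_s},\qquad A_e=\frac{\omega_e(1-\kappa_e)}2,\qquad B_e=\frac{\omega_e(1+\kappa_e)}2,$$

with $\kappa_e=0$ if $\alpha_k\alpha_s=0$. Since $|\kappa_e|\le|\rho_{ks}|$, both $A_e$ and $B_e$ are at least $1/4$. Moreover,

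$$\sigma_e^2=\omega_e(\alpha_k^2+\alpha_s^2-2\kappa_e\alpha_k\alpha_s)=A_e(\alpha_k+\alpha_s)^2+B_e(\alpha_k-\alpha_s)^2.$$

Dividing (9) by $\alpha_k$ gives $\sum_{s\ne k}\omega_{\{k,s\}}(\alpha_k-\kappa_{\{k,s\}}\alpha_s)=Q\,1_{k=r}$, which also holds trivially when $\alpha_k=0$. Multiplying by arbitrary numbers $\nu_k$ and summing over $k$, we obtain

$$\sum_eT_e=Q\nu_r,\qquad T_e=A_e(\nu_k+\nu_s)(\alpha_k+\alpha_s)+B_e(\nu_k-\nu_s)(\alpha_k-\alpha_s).\tag{10}$$

Taking every $\nu_k=1$ and using $A_e\ge1/4$ gives

$$\sum_k\alpha_k\le2Q/m.\tag{11}$$

*Step 2: a bound for ordered $\nu_k$.* Relabel the responses so that $\alpha_1\ge\cdots\ge\alpha_K$, and let $\nu_1>\cdots>\nu_K=0$. For $e=\{k,s\}$, put

$$D_e=\frac{\alpha_k+\alpha_s}{\nu_k+\nu_s}+\frac{\alpha_k-\alpha_s}{\nu_k-\nu_s}.$$

Both terms of $D_e$ and both terms of $T_e$ are non-negative, so $\sigma_e^2\le T_eD_e$. By (10) and the Cauchy–Schwarz inequality,

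$$\Big(\sum_e\sigma_e\Big)^2\le Q\nu_1\sum_eD_e=Q\nu_1\sum_k\alpha_k\sum_{s\ne k}\frac{2\nu_k}{\nu_k^2-\nu_s^2}.\tag{12}$$

*Step 3: the choice of $\nu_k$.* We use Stieltjes's equilibrium property of the zeros of orthogonal polynomials (Szegő, 1975, Sections 5.1 and 6.7). Let $\nu_1^2>\cdots>\nu_m^2>0$ be the zeros of the Laguerre polynomial $L=L_m^{(1)}$, which satisfies $tL''+(2-t)L'+mL=0$. The polynomial $P(t)=tL(t)$ has the simple zeros $\nu_1^2,\ldots,\nu_K^2$, and the differential equation gives $P''=P'$ at each zero of $L$. Therefore $\sum_{s\ne k}2/(\nu_k^2-\nu_s^2)=1$ for $k\le m$. The inner sum in (12) thus equals $\nu_k$, and this is also true for $k=K$.

By the three-term recurrence, the zeros of $L$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal $2,4,\ldots,2m$ and off-diagonal entries $\{l(l+1)\}^{1/2}$, $l=1,\ldots,m-1$. Its row sums are at most $4m$, so $\nu_1^2\le4m$. Combining this with (11) and (12) gives

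$$\Big(\sum_e\sigma_e\Big)^2\le Q\nu_1^2\sum_k\alpha_k\le8Q^2,$$

and hence $R(\boldsymbol a)\le8$. ∎
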